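# The Price of Dimension in Unconstrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax comparator-adaptive regret of unconstrained Bandit Linear Optimization (uBLO). Let $\Lambda\approx\log(\|u\|\sqrt T/\epsilon)$, where $u$ is the comparator and $\epsilon$ the risk budget. Jacobsen, Baudry, Ito and Cesa-Bianchi (2026) obtain expected regret $\|u\|\sqrt{dT\Lambda}$ in the oblivious setting and $\|u\|d\sqrt{T\Lambda}$ in the adaptive one. We give a single efficient algorithm that improves these rates to $\|u\|\sqrt{T\Lambda}$ and $\|u\|\sqrt{T(d+\Lambda)}$, up to lower-order terms, and we prove matching lower bounds. Their conjectured minimax rate is therefore correct for adaptive losses and incorrect for oblivious losses. Choosing the comparator in hindsight changes neither rate. We also remove a factor $\sqrt d$ from both of their expected dynamic regret bounds, and we give high-probability static bounds under an almost-sure budget.

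## 1 Introduction

In uBLO, a learner and an adversary interact for $T$ rounds. In round $t$ the adversary picks $\ell_t\in\mathbb R^d$ with $\|\ell_t\|\le1$. The learner then draws an action $x_t\in\mathbb R^d$ and sees only $\langle\ell_t,x_t\rangle$. Its regret against comparators $u_{1:T}$ is
$$R_T(u_{1:T})=\sum_{t=1}^T\langle\ell_t,x_t-u_t\rangle,$$
written $R_T(u)$ when every $u_t$ equals $u$. The aim is to compete with all $u$ at once while keeping $R_T(0)$ below a budget $\epsilon>0$.

The losses are *oblivious* if $\ell_{1:T}$ is fixed in advance. They are *adaptive* if $\ell_t$ may depend on earlier rounds and on the adversary's own randomness. Unless it is called fixed, a comparator is an arbitrary random variable and may depend on the whole interaction. We ask how the dimension enters the regret in each model.

**Notation.** Let $L_t=\sum_{i\le t}\ell_i$, $V_t=\sum_{i\le t}\|\ell_i\|^2$, and
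$$\Lambda=\Lambda(u)=\log\big(e+\|u\|\sqrt{T+d}/\epsilon\big).$$
The expectation $\mathbb E_t$ conditions on the past and on $\ell_t$. A *sign* is uniform on $\{\pm1\}$, and $C$ is an absolute constant that may change between occurrences. Learners know $T$ and have integrable actions against every adversary under consideration. When a proof yields an additive term $C\epsilon$, running the learner with $\epsilon/C$ gives the stated bound.

### 1.1 Related Works

With full information, unconstrained Online Linear Optimization (OLO) has minimax regret of order $\|u\|\sqrt{T\log(\|u\|\sqrt T/\epsilon)}$ (Streeter & McMahan, 2012; Orabona, 2013; McMahan & Orabona, 2014).

Van der Hoeven et al. (2020) treat bandit feedback by learning a scale and a direction separately. With the direction learner of Bubeck et al. (2012), this gives $\|u\|\sqrt{T(d\log T+\Lambda)}$ for a fixed comparator. Mayo (2026) recently proved a high-probability bound of order $\sqrt{dT\log T\,(\log(1/\delta)+\log\log T)}$ on the unit ball, which can be used in the same reduction. Rumi et al. (2026) obtain $\tilde O(\sqrt{d(1+S)T})$ against fixed comparator sequences with $S$ switches.

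The closest work is Jacobsen et al. (2026), henceforth JBIC. They feed an OLO algorithm with loss estimates built from the perturbations of Abernethy et al. (2008). Their main result, Theorem 3.1, pays an extra $\sqrt d$ when the comparator is chosen in hindsight, and they ask whether this is necessary. Their Conjecture 5.3 states that the minimax rate for an oblivious comparator norm is $\|u\|\sqrt{T(d\vee\log\|u\|)}$. They prove a dimension-dependent lower bound on the unit ball, but explain that it does not transfer to uBLO.

### 1.2 Contributions

**Optimal static regret.** The table lists the leading terms of the expected regret, divided by $\|u\|$.

| Losses | Comparator | Scale/direction | JBIC | Our Theorem 3.1 |
|---|---|---|---|---|
| oblivious | fixed | $\sqrt{T(d\log T+\Lambda)}$ | $\sqrt{dV_T\Lambda}$ | $\sqrt{V_T\Lambda}$ |
| adaptive | fixed | $\sqrt{T(d\log T+\Lambda)}$ | $\sqrt{dV_T\Lambda}$ | $\sqrt{V_T(d+\Lambda)}$ |
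| adaptive | arbitrary | $\tilde O((dT)^{2/3})$ | $d\sqrt{V_T\Lambda}$ | $\sqrt{V_T(d+\Lambda)}$ |

**Dynamic regret.** Theorem 3.2 saves a factor $\sqrt d$ in both regimes. It retains adaptivity to the path length and to the individual comparator norms.

**High-probability bounds.** The static improvements do not rely on rare events. They hold with high probability, for learners that never exceed their budget (Theorem 4.1).

**Lower bounds.** Adaptive losses force regret $\|u\|\sqrt{T(d\wedge T)}/50$ on every learner, whatever its budget (Theorem 5.1). Together with our upper bounds, this settles the conjecture (Corollary 5.3).

## 2 Two randomization schemes

Both schemes play a nonzero multiple of a random vector $s$, and recover $\langle\ell_t,s\rangle$ by dividing out the scale, as in van der Hoeven et al. (2020). Throughout, $\nu=\epsilon/(T\sqrt d)$.

### 2.1 A random line

> **Algorithm 1: LINE.** Input: a one-dimensional OLO algorithm.
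>
> Draw $s\in\{\pm1\}^d$ uniformly, once. In round $t$:
> 1. Receive $a_t\in\mathbb R$. Play $x_t=a_ts$, or $x_t=\nu s$ if $a_t=0$.
> 2. Return $y_t=\langle\ell_t,s\rangle$ to the OLO algorithm.

**Proposition 2.1.** *Against any adversary, $|y_t|\le\sqrt d$ and $R_T(0)\le\epsilon+\sum_ty_ta_t$. For oblivious losses and fixed $u_{1:T}$,*
$$\mathbb E R_T(u_{1:T})\le\epsilon+\mathbb E\sum_t y_t\big(a_t-\langle s,u_t\rangle\big).$$

*Proof.* Rounds with $a_t=0$ cost at most $T\nu\sqrt d=\epsilon$ in total. Since $\mathbb E ss^\top=I$, we have $\mathbb E[y_t\langle s,u_t\rangle]=\langle\ell_t,u_t\rangle$. ∎

Here $\mathbb Ey_t^2=\|\ell_t\|^2$ and $\mathbb E\langle s,u_t\rangle^2=\|u_t\|^2$, so the one-dimensional problem has the same scale as the original. The point $\langle s,u_t\rangle s$ is about $\sqrt d$ times longer than $u_t$, which is why the argument is unavailable on a ball.

### 2.2 Orthogonal perturbations

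An adaptive adversary can learn a fixed line and avoid it. Our second scheme draws a new direction in every round.

> **Algorithm 2: ORTH.** Input: an OLO algorithm on $\mathbb R^d$.
>
> In round $t$:
> 1. Receive $w_t$. Choose an orthonormal basis $e_{t,1},\dots,e_{t,d}$, with $e_{t,1}=w_t/\|w_t\|$ if $w_t\ne0$.
> 2. Let $s_t=\sum_i\sigma_{t,i}e_{t,i}$, with fresh independent signs $\sigma_{t,i}$.
> 3. Play $x_t=\langle w_t,s_t\rangle s_t$, or $x_t=\nu s_t$ if $w_t=0$.
> 4. Recover $y_t=\langle\ell_t,s_t\rangle$ and return $\hat\ell_t=y_ts_t$.

A Householder reflection produces $s_t$ in time $O(d)$. The estimator is the usual random-direction one (see Nesterov & Spokoiny, 2017). Our choice of action makes $x_t-w_t$ orthogonal to $w_t$, and makes the estimated loss of $w_t$ equal to the loss actually suffered.

**Proposition 2.2.** *Against any adversary, ORTH satisfies:*

1. *$\mathbb E_tx_t=w_t$, $\mathbb E_t\hat\ell_t=\ell_t$, $\mathbb E_ty_t^2=\|\ell_t\|^2$, $\mathbb E_ty_t^4\le3\|\ell_t\|^4$ and $|y_t|\le\sqrt d$.*
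2. *$\|\hat\ell_t\|^2=dy_t^2$ and $\|\hat\ell_t-\ell_t\|^2\le dy_t^2+\|\ell_t\|^2$.*
3. *$|\langle\hat\ell_t,w_t\rangle|=|y_t|\|w_t\|$, and $\langle\hat\ell_t,w_t\rangle=\langle\ell_t,x_t\rangle$ whenever $w_t\ne0$.*

*Proof.* Use Lemma F.1 and the identities $\|s_t\|^2=d$, $\langle\hat\ell_t,\ell_t\rangle=y_t^2$ and $|\langle w_t,s_t\rangle|=\|w_t\|$. ∎

### 2.3 A matching bettor

The estimate has length $\sqrt d\,|y_t|$, but its component along $w_t$ has length only $|y_t|$. We exploit this with a radial potential whose exponent has slope at most $\eta$ and curvature at most $\eta^2/d$. The design follows the potential method of McMahan & Orabona (2014), with a mixture over learning rates as in Koolen & van Erven (2015).

> **Algorithm 3: $\mathcal B(k,\rho)$**, for $k\ge1$ and $0<\rho\le1/8$.
>
> Let $\eta_j=\rho2^{-j}$ and $J=\min\{j\ge0:\eta_j\le T^{-1/2}\}$. For $0\le j\le J$, let $p_j=2^{j-J-1}$ and
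> $$\phi_j(\theta)=\sqrt{k^2+\eta_j^2\|\theta\|^2}-k.$$
> The feedback in round $t$ is a vector $g_t$ and a scalar $y_t$. With $\theta_t=-\sum_{i\le t}g_i$ and $Q_t=\sum_{i\le t}y_i^2$, set
> $$\Phi_t^j=e^{\phi_j(\theta_t)-4\eta_j^2Q_t},\qquad W_t=\epsilon\sum_jp_j\Phi_t^j.$$
> In round $t$, output $w_t=\epsilon\sum_jp_j\Phi^j_{t-1}\nabla\phi_j(\theta_{t-1})$.

Note that $\sum_jp_j\le1$, $p_j\eta_j=\eta_J/2$ and $1/\eta_J\le\max\{1/\rho,2\sqrt T\}$.

For $Y\ge1$, let $\mathcal A_Y$ denote $\mathcal B(1,1/(8Y))$ fed with the pairs $(g_t,\|g_t\|)$. It has a full-information guarantee of the familiar kind.

**Lemma 2.3.** *If $\|g_t\|\le Y$ for all $t$, then in any dimension and for all $u$, $\mathcal A_Y$ satisfies*
$$\sum_t\langle g_t,w_t-u\rangle\le\epsilon+C\|u\|\Big(\sqrt{Q_T\lambda}+Y\lambda+\frac{Q_T}{\sqrt T}\Big),\qquad\lambda=\log\Big(e+\frac{\|u\|\sqrt{T+Y^2}}\epsilon\Big).$$

The case $k=d$ is our main tool against adaptive losses.

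**Proposition 2.4.** *Run ORTH with $\mathcal B(d,\rho)$, fed with $(\hat\ell_t,y_t)$, against any adversary.*

1. *$\mathbb E[R_T(0)+W_T]\le\epsilon$. If $\rho\le1/(8\sqrt d)$, then also $R_T(0)+W_T\le2\epsilon$ on every trajectory.*
2. *There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, on every trajectory,*
$$-\langle L_T,u\rangle\le W_T+\delta^2\epsilon Z+C\|u\|\Big(\sqrt{V_T(d+\Gamma)}+\rho^{-1}\sqrt{\Gamma(d+\Gamma)}\Big)$$
*for all $u$, all $\delta\in(0,1]$, and all $\Gamma\ge1$ with $e^\Gamma\ge3\sqrt d\|u\|/(\delta\epsilon\eta_J)$.*

Both results are proved in Appendix A. Since $Z$ does not depend on $u$, the comparator may be chosen after the game.

## 3 Expected regret bounds for uBLO

### 3.1 Static regret

Our learner runs two sub-learners. Learner 0 is LINE with $\mathcal A_{\sqrt d}$, and learner 1 is ORTH with $\mathcal B(d,1/8)$. In each round both propose an action, and a fair coin selects which one is played. The selected sub-learner receives the feedback and the other receives $0$. This way of combining bandit learners is due to Rumi et al. (2026), building on Cutkosky (2019). A round takes $O(d+\log T)$ operations.

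**Theorem 3.1.** *Let $u$ be any comparator, possibly depending on the whole interaction. Against every adaptive adversary, this learner guarantees*
$$\mathbb ER_T(u)\le\epsilon+C\,\mathbb E\Big[\|u\|\Big(\sqrt{V_T(d+\Lambda)}+d+\Lambda\Big)\Big].\tag{1}$$
*If the losses are oblivious, the same learner also guarantees*
$$\mathbb ER_T(u)\le\epsilon+C\,\mathbb E\Big[\|u\|\Big(\sqrt{V_T\Lambda}+\sqrt d\,\Lambda\Big)\Big].\tag{2}$$

The proof is in Appendix B.

**Comparison with existing work.** Relative to Theorem 3.1 of JBIC, the leading term shrinks by a factor $\sqrt d$ in the oblivious setting. In the fully adaptive setting it shrinks by a factor of order $\sqrt{d(d\wedge\Lambda)}$. Our lower-order terms are no larger than the term of order $d\|u\|\Lambda$ in their proof. Bound (1) also removes the $\log T$ factor from the scale/direction bound, adapts to $V_T$, and allows any comparator.

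### 3.2 Dynamic regret

Set $u_{T+1}=0$ and $\Delta_t=\|u_t-u_{t+1}\|$, and define
$$\mathcal P=\sum_{t=1}^T\Delta_t\log\big(e+dT^4\Delta_t/\epsilon\big),\qquad\mathcal V=\sum_{t=1}^T\|\ell_t\|^2\|u_t\|.$$
Up to a logarithm, $\mathcal P$ is the path length plus $\|u_T\|$.

**Theorem 3.2.** *There is a learner such that, for any comparator sequence and every adaptive adversary,*
$$\mathbb ER_T(u_{1:T})\le\epsilon+C\,\mathbb E\big[\sqrt{d\,\mathcal P\mathcal V}+d\,\mathcal P\big].$$
*If the losses are oblivious, the same learner satisfies*
$$\mathbb ER_T(u_{1:T})\le\epsilon+C\,\mathbb E\big[\sqrt{\mathcal P\mathcal V}+\sqrt d\,\mathcal P\big].$$

Up to the arguments of the logarithms, the leading terms in Theorem 3.3 of JBIC are $d\sqrt{\mathcal{PV}}$ and $\sqrt{d\,\mathcal{PV}}$, respectively. The proof is in Appendix C.

### 3.3 Removing the dimension entirely

If computation and variance are ignored, even the lower-order $\sqrt d$ in (2) disappears.

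**Theorem 3.3.** *Consider a deterministic OLO algorithm whose output $w_t$ is a continuous function of $\ell_{1:t-1}$. For every $\gamma>0$ there is a bandit learner with bounded actions such that, for all oblivious losses,*
$$\Big|\mathbb E\sum_t\langle\ell_t,x_t\rangle-\sum_t\langle\ell_t,w_t\rangle\Big|\le\gamma.$$

*Proof.* We sample a Fourier feature, in the spirit of Rahimi & Recht (2007). The losses range over a compact set. By Stone–Weierstrass, there are an integer $N$ and functions
$$\tilde w_t(\ell_{1:t-1})=\sum_{n=1}^Na_{tn}\cos\Big(b_{tn}+\sum_{i<t}\langle\omega_{tni},\ell_i\rangle\Big),\qquad a_{tn},\omega_{tni}\in\mathbb R^d,\quad b_{tn}\in\mathbb R,$$
with $\|\tilde w_t-w_t\|\le\gamma/T$ uniformly for all $t\le T$.

Draw $(\tau,n)$ uniformly from $[T]\times[N]$. In each round $i<\tau$, play $\omega_{\tau ni}$ times a fresh sign, which reveals $\langle\omega_{\tau ni},\ell_i\rangle$. In round $\tau$, play $TN$ times the $n$-th summand of $\tilde w_\tau$. Afterwards play $0$. The signed actions have mean zero, so $\mathbb Ex_t=\tilde w_t$ for every $t$. ∎

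## 4 High-probability Bounds

Let $\Gamma_\delta=\log\big((e+d\|u\|\sqrt T/\epsilon)/\delta\big)$.

**Theorem 4.1.** *Let $\delta\in(0,1)$. Each of the following guarantees is achieved by a learner with $R_T(0)\le\epsilon$ on every trajectory.*

1. *Against every adaptive adversary, with probability at least $1-\delta$, simultaneously for all $u$,*
$$R_T(u)\le\epsilon+C\|u\|\sqrt{(V_T+d\Gamma_\delta)(d+\Gamma_\delta)}.$$
*This learner does not depend on $\delta$.*
2. *For oblivious losses, with probability at least $1-\delta$, simultaneously for all $u$,*
$$R_T(u)\le\epsilon+C\|u\|\sqrt{(V_T+d\Gamma_\delta^2)\,\Gamma_\delta}.$$

The first learner is ORTH with $\mathcal B(d,1/(8\sqrt d))$. The second runs the first in a random subspace of dimension $O(\log(e/\delta))$. The proof is in Appendix D.

For $T\ge d\Gamma_\delta$, the first bound is $\epsilon+O(\|u\|\sqrt{T(d+\Gamma_\delta)})$. Thus $\log(1/\delta)$ is added to $d$, whereas it multiplies $d$ in JBIC (Theorem 4.3) and in Mayo (2026). In the second bound, the leading term depends on $d$ only through a logarithm.

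## 5 Lower bounds for uBLO

The obstacle identified by JBIC is that a learner can offset a poor direction by betting heavily. We remove it by making every bet fair.

**Theorem 5.1.** *For all $d,T\ge1$, all $r>0$ and every learner, there are an adaptive adversary and a fixed $u$ with $\|u\|=r$ such that*
$$\mathbb ER_T(u)\ge\frac r{50}\sqrt{T(d\wedge T)}.$$

*Proof sketch.* The adversary hides a random drift $\theta$ in noise, and subtracts the learner's posterior mean of $\theta$ from each loss. This resembles the insider's strategy in Kyle (1985). Every action then has expected loss zero, regardless of its size. A comparator proportional to $-\theta$ gains in proportion to the posterior variance, which stays of order $d/T$. Appendix E gives the full proof.

The logarithmic term is known from full information (Streeter & McMahan, 2012; Orabona, 2013). Appendix E includes a short proof of the form we need.

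**Proposition 5.2.** *Suppose $66\le r\sqrt T/\epsilon\le e^T$, and let $\lambda_r=\log(r\sqrt T/\epsilon)$. If $\mathbb ER_T(0)\le\epsilon$ for all oblivious losses, then some oblivious losses and some fixed $u$ of norm $r$ give $\mathbb ER_T(u)\ge r\sqrt{T\lambda_r}/16$.*

For a class of adversaries, let $\mathfrak R(r)$ be the minimax expected regret against fixed comparators of norm $r$, among learners with $\mathbb ER_T(0)\le\epsilon$ on that class.

**Corollary 5.3.** *For all $d$, and $66\le r\sqrt T/\epsilon\le e^T$,*
$$\mathfrak R_{\rm oblivious}(r)=\Theta\big(r\sqrt{T\lambda_r}\big),\qquad\mathfrak R_{\rm adaptive}(r)=\Theta\Big(r\sqrt{T\big((d\wedge T)+\lambda_r\big)}\Big).$$
*The constants are absolute. The upper bounds are attained without knowledge of $r$, and they also hold for comparators chosen in hindsight.*

*Proof.* The lower bounds are Theorem 5.1 and Proposition 5.2. For the oblivious upper bound, apply Theorem 3.3 to $\mathcal A_1$, and use Step 1 of Appendix B for random comparators. For the adaptive upper bound, use (1) if $d\le T$ and play $0$ otherwise. The lower-order terms are absorbed because $\lambda_r\le T$ and $\epsilon\le r\sqrt T$. ∎

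So a separation of order $\sqrt d$ does exist in uBLO, and it is caused by the adaptivity of the losses.

## 6 Future Directions

We have not determined the best lower-order terms under an almost-sure budget, or the exact logarithmic factors for dynamic regret. The learner of Theorem 3.3 is inefficient, so an efficient learner with no dependence on $d$ would be of interest. Finally, the random line relies on linearity, and we do not know whether obliviousness helps in the same way for convex losses.

## A Analysis of the Bettor

Each $\phi_j$ is convex and nonnegative, with $\|\nabla\phi_j\|\le\eta_j$ and $\nabla^2\phi_j\preceq(\eta_j^2/k)I$.

**One step.** Suppose $\|g_t\|^2\le ky_t^2$ and $|\langle g_t,w_t\rangle|\le|y_t|\|w_t\|$. We claim that
$$\langle g_t,w_t\rangle\le W_{t-1}-W_t+\epsilon\sum_jp_j\Phi^j_{t-1}\big(18\eta_j^4y_t^4-\eta_j^2y_t^2\big).\tag{3}$$

Fix $j$, and put $z=\langle\nabla\phi_j(\theta_{t-1}),g_t\rangle$ and $h=\eta_j|y_t|$. Both $w_t$ and $\nabla\phi_j(\theta_{t-1})$ are positive multiples of $\theta_{t-1}$, so $|z|\le h$. The Hessian bound gives
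$$\log(\Phi^j_t/\Phi^j_{t-1})\le-z+\tfrac12h^2-4h^2\le-z-3h^2=:x.$$
Since $x\le h-3h^2\le1$, we have
$$e^x\le1+x+x^2\le1-z-h^2+18h^4.$$
Multiplying by $\epsilon p_j\Phi^j_{t-1}$ and summing over $j$ proves (3). The last sum in (3) is nonpositive whenever $\rho|y_t|\le1/8$.

**Proof of Lemma 2.3.** Summing (3) gives
$$\sum_t\langle g_t,w_t-u\rangle\le\epsilon+\langle\theta_T,u\rangle-W_T.$$
Apply Lemma F.2 with $k=1$, $v=4Q_T$, $\gamma=\epsilon$ and $\Gamma=\lambda+\log24$. ∎

**Proof of Proposition 2.4.** *Part 1.* By Proposition 2.2, inequality (3) holds with $k=d$. Since $\eta_j\le1/8$,
$$\mathbb E_t\big[18\eta_j^4y_t^4-\eta_j^2y_t^2\big]\le\eta_j^2\|\ell_t\|^2(54\eta_j^2-1)\le0.$$
All variables are bounded, and $\mathbb E_t\langle\ell_t,x_t\rangle=\mathbb E_t\langle\hat\ell_t,w_t\rangle$. Summing (3) therefore gives $\mathbb E[R_T(0)+W_T]\le W_0\le\epsilon$.

If $\rho\le1/(8\sqrt d)$, the last sum in (3) is always nonpositive. Also $\langle\ell_t,x_t\rangle\le\langle\hat\ell_t,w_t\rangle+\nu\sqrt d$. Summing gives the pathwise claim.

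*Part 2.* Let $N_t=\sum_{i\le t}(\hat\ell_i-\ell_i)$ and
$$Z_t^j=\exp\big(\phi_j(N_t)+4\eta_j^2Q_t-18\eta_j^2V_t\big).$$
We show that $Z^j$ is a supermartingale. Write $\eta=\eta_j$ and $a=\nabla\phi_j(N_{t-1})$. By the Hessian bound and Proposition 2.2(2),
$$\log(Z^j_t/Z^j_{t-1})\le\langle a,\hat\ell_t-\ell_t\rangle+\tfrac92\eta^2y_t^2-\tfrac{35}2\eta^2\|\ell_t\|^2.$$
Now $y_t^2=\langle\ell_t,\hat\ell_t-\ell_t\rangle+\|\ell_t\|^2$, so the right side equals
$$\langle b,\hat\ell_t-\ell_t\rangle-13\eta^2\|\ell_t\|^2,\qquad b=a+\tfrac92\eta^2\ell_t.$$
The vector $b$ is determined before $s_t$ is drawn, and $\|b\|\le2\eta\le1/4$. Lemma F.1 gives $\mathbb E_te^{\langle b,\hat\ell_t-\ell_t\rangle}\le e^{12\eta^2\|\ell_t\|^2}$. Hence $\mathbb E_tZ^j_t\le Z^j_{t-1}$, and $Z=\sum_jp_jZ_T^j$ has mean at most $1$.

Since $\theta_T+N_T=-L_T$, convexity yields
$$\Phi_T^jZ_T^j=e^{\phi_j(\theta_T)+\phi_j(N_T)-18\eta_j^2V_T}\ge e^{2\phi_j(-L_T/2)-18\eta_j^2V_T}.$$
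By the AM–GM inequality,
$$W_T+\delta^2\epsilon Z\ge2\delta\epsilon\sum_jp_je^{\phi_j(-L_T/2)-9\eta_j^2V_T}.$$
Apply Lemma F.2 with $\theta=-L_T/2$, comparator $2u$, $v=9V_T$ and $\gamma=2\delta\epsilon$. Finally, use $V_T/\sqrt T\le\sqrt{V_T}$. ∎

## B Proof of Theorem 3.1

We may assume that the right-hand sides are finite.

**Step 1: for oblivious losses, fixed comparators suffice.** A bound $B$ that holds for all fixed comparators says that
$$\mathbb ER_T(0)-\sum_t\langle\ell_t,u_t\rangle\le B(u_{1:T})\quad\text{for all }u_{1:T}.$$
This is an inequality between deterministic functions of $u_{1:T}$. We may substitute a random sequence and take expectations.

**Step 2: learner 0 alone.** Proposition 2.1 and Lemma 2.3 give $R_T(0)\le2\epsilon$ against any adversary.

Now let the losses be oblivious and fix $u\ne0$. Put $X=\langle s,u\rangle/\|u\|$. The logarithm in Lemma 2.3, evaluated at the comparator $\langle s,u\rangle$, is at most $\Lambda+\log(1+|X|)\le(1+|X|)\Lambda$. Hence
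$$\mathbb ER_T(u)\le2\epsilon+C\|u\|\,\mathbb E\Big[|X|\sqrt{(1+|X|)Q_T\Lambda}+\sqrt d\,|X|(1+|X|)\Lambda+\frac{|X|Q_T}{\sqrt T}\Big].$$
Lemma F.1 and Cauchy–Schwarz give
$$\mathbb E\big[|X|\sqrt{(1+|X|)Q_T}\big]\le\sqrt{3V_T},\qquad\mathbb E\big[|X|(1+|X|)\big]\le2,\qquad\mathbb E\big[|X|Q_T\big]\le\sqrt3\,V_T.$$
So learner 0 satisfies (2).

**Step 3: learner 1 alone.** Here $1/\eta_J\le8\sqrt T$. Apply Proposition 2.4(2) with $\delta=1$ and $\Gamma=\Lambda+\log(24\sqrt d)\le\Lambda+4d$. On every trajectory, for all $u$,
$$R_T(u)\le R_T(0)+W_T+\epsilon Z+C\|u\|\big(\sqrt{V_T(d+\Lambda)}+d+\Lambda\big).$$
The first three terms have total expectation at most $2\epsilon$. So learner 1 satisfies (1).

**Step 4: the combination.** Let $\xi_t\in\{0,1\}$ be the coin, and put $\ell_t^i=\mathbb 1\{\xi_t=i\}\ell_t$. Learner $i$ receives exactly the bandit feedback for the losses $\ell^i_t$. Denote its regret on these losses by $R_T^i$. Then
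$$R_T(u_{1:T})=R_T^i(2u_{1:T})+R_T^{1-i}(0)-\sum_t\langle\ell_t-2\ell^i_t,u_t\rangle.\tag{4}$$

The coin is independent of the signs drawn in round $t$, so each sequence $\ell^i_{1:T}$ comes from a valid adaptive adversary. Moreover $\|\ell_t^i\|\le\|\ell_t\|$. By Steps 2 and 3, the middle term of (4) has expectation at most $2\epsilon$.

The vectors $\ell_t-2\ell_t^i=\pm\ell_t$ are martingale differences. Lemma F.3 with $\mathcal A_1$ bounds the expectation of the last term of (4) by
$$\epsilon+C\,\mathbb E\big[\|u\|(\sqrt{V_T\Lambda}+\Lambda)\big].$$

Taking $i=1$ and using Step 3 proves (1). For (2), fix $u$ and take $i=0$. Conditionally on the coins, $\ell^0_{1:T}$ is oblivious, so Step 2 applies. Step 1 extends the bound to all comparators. ∎

## C Proof of Theorem 3.2

We use the following full-information result (JBIC, Appendix E.2, refining Jacobsen & Cutkosky, 2022). For $\epsilon_0,Y>0$, there is a deterministic OLO algorithm with bounded iterates such that, whenever $\|g_t\|\le Y$ for all $t$,
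$$\sum_t\langle g_t,w_t-u_t\rangle\le4Y\big(N\epsilon_0+\max_t\|u_t\|+\Pi\big)+2\sqrt{2\Pi\sum_t\|g_t\|^2\|u_t\|}$$
for all $u_{1:T}$. Here $N=\lceil\log_2T\rceil+1$ and $\Pi=\sum_t\Delta_t\log(1+4T^3\Delta_t/\epsilon_0)$.

For $1\le Y\le2d$, take $\epsilon_0=\epsilon/(4YN)$ and call this algorithm $\mathcal D_Y$. Since $\max_t\|u_t\|\le\mathcal P$ and $\Pi\le C\mathcal P$,
$$\sum_t\langle g_t,w_t-u_t\rangle\le\epsilon+CY\mathcal P+C\sqrt{\mathcal P\sum_t\|g_t\|^2\|u_t\|}.\tag{5}$$
We may assume $\mathbb E\mathcal P<\infty$.

**Oblivious losses.** Run LINE with $\mathcal D_{\sqrt d}$ and fix $u_{1:T}$. Let $\mathcal P'$ be the value of $\mathcal P$ for the scalar sequence $\langle s,u_t\rangle$. As in Step 2 of Appendix B,
$$\mathbb E\mathcal P'\le2\mathcal P,\qquad\mathbb E\sum_ty_t^2|\langle s,u_t\rangle|\le\sqrt3\,\mathcal V.$$
Proposition 2.1, inequality (5) and Cauchy–Schwarz give the oblivious bound. Against any adversary, $R_T(0)\le2\epsilon$.

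**Adaptive losses.** Run ORTH with $\mathcal D_{2d}$, and let $H=\sum_ty_t^2\|u_t\|$. By Proposition 2.2,
$$\mathbb ER_T(u_{1:T})=\mathbb E\sum_t\langle\hat\ell_t,w_t-u_t\rangle-\mathbb E\sum_t\langle\ell_t-\hat\ell_t,u_t\rangle.$$
Apply (5) to the first sum, and Lemma F.3 with $\mathcal D_{2d}$ to the second. This gives
$$\mathbb ER_T(u_{1:T})\le2\epsilon+C\,\mathbb E\big[d\mathcal P+\sqrt{\mathcal{PV}}+\sqrt{d\mathcal PH}\big].\tag{6}$$

It remains to replace $H$ by $\mathcal V$. The scalars $g_t=\|\ell_t\|^2-y_t^2$ are martingale differences, with $|g_t|\le d$ and $g_t^2\le d(y_t^2+\|\ell_t\|^2)$. Let $\beta=\min\{1,\sqrt{d\mathcal P/\mathcal V}\}$, with $\beta=1$ if $\mathcal V=0$.

Apply Lemma F.3 with $\mathcal D_d$ to these $g_t$ and the scalar comparators $\beta\|u_t\|$, whose value of $\mathcal P$ is at most $\beta\mathcal P$. For an absolute constant $C'$,
$$\begin{aligned}\mathbb E[\beta(H-\mathcal V)]&\le\epsilon+C\,\mathbb E\big[\beta d\mathcal P+\beta\sqrt{d\mathcal P(H+\mathcal V)}\big]\\&\le\epsilon+\mathbb E\big[C'd\mathcal P+\tfrac12\beta(H+\mathcal V)\big].\end{aligned}$$
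Since $H\le dT\mathcal P$ is integrable, we may rearrange to get $\mathbb E[\beta H]\le2\epsilon+\mathbb E[2C'd\mathcal P+3\beta\mathcal V]$. Moreover,
$$\sqrt{d\mathcal PH}\le\frac{d\mathcal P}\beta+\beta H,\qquad\frac{d\mathcal P}\beta\le d\mathcal P+\sqrt{d\mathcal{PV}},\qquad\beta\mathcal V\le\sqrt{d\mathcal{PV}}.$$
Substituting into (6) gives the adaptive bound.

**One learner for both.** Combine these two learners with a fair coin. Repeat Step 4 of Appendix B, using $\mathcal D_1$ in Lemma F.3. Doubling the comparators multiplies $\mathcal P$ and $\mathcal V$ by at most $4$. ∎

## D Proof of Theorem 4.1

**Part 1.** Take $\rho=1/(8\sqrt d)$, so that $1/\eta_J\le8\sqrt{dT}$. Proposition 2.4(1) gives $R_T(0)\le2\epsilon-W_T\le2\epsilon$ on every trajectory. By Markov's inequality, $Z\le1/\delta$ with probability at least $1-\delta$. On this event, Proposition 2.4(2) with $\Gamma=\Gamma_\delta+\log24$ gives the claim.

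**Part 2.** We use a random sign projection (Achlioptas, 2003). Let $k=\lceil24\log(3/\delta)\rceil$, and let $S\in\mathbb R^{k\times d}$ have independent entries $\pm1/\sqrt{kd}$. Its Frobenius norm is $1$, so $\|S\ell_t\|\le1$.

Run the learner of Part 1 in $\mathbb R^k$. When it proposes $x_t'$, play $x_t=S^\top x_t'$. The feedback and the loss both equal $\langle S\ell_t,x_t'\rangle$, so $R_T(0)\le\epsilon$ on every trajectory. This already proves the claim if $L_T=0$, so assume $L_T\neq0$.

If $X$ is the inner product of a uniform sign vector with a unit vector, Lemma F.1 gives $\mathbb Ee^{-X^2/6}\le e^{-1/12}$ and $\mathbb Ee^{X^2/6}\le e^{1/4}$. We use this twice.

- The variable $kd\|SL_T\|^2/\|L_T\|^2$ is a sum of $k$ independent variables of the form $X^2$. It is below $k/4$ with probability at most $e^{k/24-k/12}\le\delta/3$.
- The variable $kd\sum_t\|S\ell_t\|^2/V_T$ is a sum of $k$ independent convex combinations of such variables. By Jensen's and Markov's inequalities, it exceeds $2k$ with probability at most $e^{k/4-k/3}\le\delta/3$.

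Hence, with probability at least $1-\delta$, the bound of Part 1 holds in $\mathbb R^k$ at level $\delta/3$, and
$$\|SL_T\|\ge\frac{\|L_T\|}{2\sqrt d},\qquad\sum_t\|S\ell_t\|^2\le\frac{2V_T}d.$$

Given $u$, let $u'=-2\sqrt d\,\|u\|\,SL_T/\|SL_T\|$. Then $-\langle L_T,u\rangle\le-\langle SL_T,u'\rangle$, so $R_T(u)$ is at most the regret against $u'$ in $\mathbb R^k$. Both $k$ and the logarithm in that regret bound are at most $C\Gamma_\delta$. Therefore
$$R_T(u)\le\epsilon+C\sqrt d\,\|u\|\sqrt{(V_T/d+\Gamma_\delta^2)\,\Gamma_\delta}.\qquad∎$$

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 5.1

By using only the first $d\wedge T$ coordinates, we may assume $d\le T$.

**The noise.** Let $\mu$ be the density on $\mathbb R^d$ proportional to $(1-\|z\|^2)_+^2$. Its marginal along any unit vector is $q(z)\propto(1-z^2)_+^p$, with $p=(d+3)/2$. Both densities are continuously differentiable and compactly supported.

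Under $\mu$, $\|z\|^2$ has law $\mathrm{Beta}(d/2,3)$. Under $q$, $z^2$ has law $\mathrm{Beta}(1/2,p+1)$. Evaluating the Beta integrals gives
$$\mathbb E_\mu\|\nabla\log\mu\|^2=16\,\frac{B(d/2+1,1)}{B(d/2,3)}=2d(d+4)\le10d^2,$$
$$\mathbb E_q(q'/q)^2=4p^2\,\frac{B(3/2,p-1)}{B(1/2,p+1)}=\frac{(d+3)(d+4)}{d+1}\le10d.$$
By symmetry, $\mathbb E_q[q'/q]=0$.

**The adversary.** Let $\zeta_0,\dots,\zeta_T$ be independent with density $\mu$. Put $a=\frac12\sqrt{d/T}\le\frac12$ and $\theta=a\zeta_0$. Let $b_t=x_t/\|x_t\|$, or a fixed unit vector if $x_t=0$, and let $z_t=\langle b_t,\theta+\zeta_t\rangle$. Let $m_t$ be the mean of the density
$$\pi_t(\vartheta)\propto\mu(\vartheta/a)\prod_{i\le t}q\big(z_i-\langle b_i,\vartheta\rangle\big),$$
with $m_t=0$ on the null event that the normalizer vanishes. The adversary plays
$$\ell_t=\tfrac12(\theta-m_{t-1}+\zeta_t).$$
This depends only on earlier actions and the adversary's own randomness. Also $\|\ell_t\|\le\frac12(2a+1)\le1$.

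**The learner gains nothing.** Let $\mathcal G_t$ be generated by the learner's random seed and $z_1,\dots,z_t$. The feedback in round $t$ equals $\frac12(\|x_t\|z_t-\langle m_{t-1},x_t\rangle)$. By induction, $x_t$ is therefore $\mathcal G_{t-1}$-measurable.

Given $\mathcal G_{t-1}$ and $\theta$, the variable $z_t$ has density $q(\cdot-\langle b_t,\theta\rangle)$. By Bayes' rule, $\pi_t$ is the conditional density of $\theta$ given $\mathcal G_t$. Hence $\mathbb E[\ell_t\mid\mathcal G_{t-1}]=0$, and so $\mathbb E\langle\ell_t,x_t\rangle=0$.

**The posterior stays spread out.** This step is the van Trees argument (Gill & Levit, 1995), also used for regret lower bounds by Gaillard et al. (2019). Integration by parts gives
$$\int\langle\vartheta-m_t,\nabla\pi_t(\vartheta)\rangle\,d\vartheta=-d.$$
Since $\nabla\pi_t$ vanishes wherever $\pi_t$ does, it follows that $\mathbb E[\langle\theta-m_t,U_t\rangle\mid\mathcal G_t]=-d$, where
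$$U_t=\nabla\log\pi_t(\theta)=\frac1a\nabla\log\mu(\zeta_0)-\sum_{i\le t}b_i\,\frac{q'}q\big(\langle b_i,\zeta_i\rangle\big).$$
The $i$-th summand has mean zero given the seed and $\zeta_0,\dots,\zeta_{i-1}$. The terms are thus orthogonal, and
$$\mathbb E\|U_t\|^2\le10d^2/a^2+10dT=50dT.$$
By Cauchy–Schwarz, $\mathbb E\|\theta-m_t\|^2\ge d/(50T)$ for $0\le t\le T$.

**Conclusion.** Let $u_\theta=-r\theta/a$, so that $\|u_\theta\|\le r$. Then
$$\mathbb ER_T(u_\theta)=\frac r{2a}\sum_t\mathbb E\langle\theta-m_{t-1},\theta\rangle=\frac r{2a}\sum_t\mathbb E\|\theta-m_{t-1}\|^2\ge\frac{r\sqrt{dT}}{50}.$$
Fix a value of $\theta$ for which the conditional expected regret is at least this large. This fixes an adaptive adversary and a comparator. Against that adversary, $\mathbb ER_T(u)$ is affine in $u$, so its maximum over $\|u\|\le r$ is attained at some $u$ of norm $r$. ∎

### E.2 Proof of Proposition 5.2

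Let $n=\lfloor\log_{11}(r\sqrt T/(6\epsilon))\rfloor$. Then $1\le n\le T$ and $\lambda_r\le7n$. Form $n$ blocks of $m=\lfloor T/n\rfloor\ge T/(2n)$ rounds. In these rounds let $\ell_t=-\sigma_te_1$, with independent signs $\sigma_t$. Use zero losses in the remaining rounds.

Let $F(\sigma)=\epsilon-\mathbb E[R_T(0)\mid\sigma]$. The budget assumption gives $F\ge0$. Since $x_t$ is independent of $\sigma_t$, we have $\mathbb EF=\epsilon$.

By Paley–Zygmund and symmetry, the signs in a block sum to at least $\sqrt m/2$ with probability at least $\frac12\cdot\frac{(3/4)^2}3\ge\frac1{11}$. So this happens in all blocks with probability at least $11^{-n}$. Some $\sigma$ in that event has $F(\sigma)\le11^n\epsilon\le r\sqrt T/6$. For this oblivious sequence,
$$\mathbb ER_T(re_1)\ge\frac{rn\sqrt m}2-\frac{r\sqrt T}6\ge\frac{r\sqrt{nT}}6\ge\frac{r\sqrt{T\lambda_r}}{16}.\qquad∎$$

## F Supporting Lemmas

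**Lemma F.1.** *Let the coordinates of $s$ in some orthonormal basis be independent signs. Then $\mathbb Ess^\top=I$ and $\mathbb E\langle s,a\rangle^{2n}\le(2n-1)!!\,\|a\|^{2n}$. If $\alpha=\|a\|\|b\|\le1/4$, then*
$$\mathbb E\exp\big(\langle s,a\rangle\langle s,b\rangle\big)\le\exp\big(\langle a,b\rangle+3\alpha^2\big).$$

*Proof.* The identity follows from independence. The moment bound follows by expanding the power and comparing each term with the Gaussian case.

By Cauchy–Schwarz, $\mathbb E|\langle s,a\rangle\langle s,b\rangle|^n\le(2n-1)!!\,\alpha^n$. For $n\ge2$ we have $(2n-1)!!/n!\le\frac38\cdot2^n$. The exponential series therefore has expectation at most
$$1+\langle a,b\rangle+\frac38\cdot\frac{4\alpha^2}{1-2\alpha}\le1+\langle a,b\rangle+3\alpha^2.\qquad∎$$

**Lemma F.2.** *Use the notation of Algorithm 3. Let $v\ge0$ and $\gamma>0$, and let $\Gamma\ge1$ satisfy $e^\Gamma\ge3\sqrt k\|u\|/(\gamma\eta_J)$. Then for all $\theta$,*
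$$\langle\theta,u\rangle-\gamma\sum_jp_je^{\phi_j(\theta)-\eta_j^2v}\le\|u\|\Big(6\sqrt{v(k+\Gamma)}+\frac2\rho\sqrt{\Gamma(k+\Gamma)}+\frac v{\sqrt T}\Big).$$

*Proof.* The function $\psi(x)=x+\sqrt{2kx}$ is increasing and subadditive. Fix $j$, and write $\eta=\eta_j$, $\phi=\phi_j(\theta)$ and $n=(\phi-\eta^2v-\Gamma)_+$. Then
$$\eta\|\theta\|=\sqrt{\phi^2+2k\phi}\le\psi(\phi)\le\psi(\eta^2v)+\psi(\Gamma)+\psi(n).$$

We claim that $\|u\|\psi(n)/\eta\le\gamma p_je^{\phi-\eta^2v}$. This is trivial if $n=0$. If $n>0$, then
$$\psi(n)\le\sqrt{2k}\,(n+\sqrt n)\le\sqrt{2k}\,e^n=\sqrt{2k}\,e^{\phi-\eta^2v-\Gamma},$$
and the claim follows from $p_j\eta_j=\eta_J/2$ and the condition on $\Gamma$.

Put $K=\psi(\Gamma)\le2\sqrt{\Gamma(k+\Gamma)}$. For every $j$, the left side of the lemma is thus at most
$$\|u\|\big(\sqrt{2kv}+\eta_jv+K/\eta_j\big).$$
Choose the smallest $\eta_j$ that is at least $\sqrt{K/v}$, or $\eta_0=\rho$ if there is none or if $v=0$. Considering whether $\sqrt{K/v}$ lies above, inside or below the grid gives
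$$\eta_jv+K/\eta_j\le3\sqrt{Kv}+K/\rho+v/\sqrt T.$$
Finally, use $K\le2(k+\Gamma)$ and $4\sqrt2\le6$. ∎

The last lemma is the ghost-iterate argument of Nemirovski et al. (2009), in the form used by JBIC.

**Lemma F.3.** *Suppose a deterministic OLO algorithm with bounded iterates has regret at most $B(u_{1:T},g_{1:T})$ whenever $\|g_t\|\le Y$ for all $t$. Let $g_t$ be martingale differences with $\|g_t\|\le Y$. Then for all integrable random $u_{1:T}$,*
$$\mathbb E\Big[-\sum_t\langle g_t,u_t\rangle\Big]\le\mathbb EB(u_{1:T},g_{1:T}).$$

*Proof.* Run the algorithm on $g_{1:T}$. Its iterate $w_t$ depends only on $g_{1:t-1}$, so $\mathbb E\langle g_t,w_t\rangle=0$. Take expectations in the regret bound. ∎
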